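# On the diagonals and the spectra of stable kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel is stable if its reproducing kernel Hilbert space (RKHS) contains only absolutely summable impulse responses. Its diagonal describes how fast the responses are expected to decay, while its Mercer eigenvalues describe how well the model can be compressed. Taken separately, the two sequences give the same necessary condition for stability, namely a finite trace. In this paper we ask which pairs of them can belong to one stable kernel. We introduce an explicit double series, built from the two sequences only, and bound it by $2\pi$ times the $\ell_\infty\to\ell_1$ norm of the kernel. The constant is optimal. Convergence of the series is necessary and sufficient for the existence of a stable kernel with a given diagonal and given bounds on the Mercer truncation errors. The same condition governs exactly prescribed eigenvalues, always in continuous time and under a gap assumption in discrete time. For instance, if $1<\delta<\nu$, a diagonal of order $n^{-\delta}$ and eigenvalues of order $j^{-\nu}$ are compatible with stability if and only if $\delta>2-1/\nu$.

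## 1 Introduction

Regularized identification of linear systems searches for the impulse response in an RKHS [1, 18]. The model is then specified by a positive semidefinite kernel $K$, called stable when all the elements of its RKHS are absolutely summable. Stability holds exactly when $K$ defines a bounded operator from $\ell_\infty$ into $\ell_1$ [7]. This condition involves infinitely many test inputs [5], which has motivated the search for simpler criteria.

Bisiacco and Pillonetto [3] studied such criteria from two viewpoints, one based on the entries of $K$ and one on its Mercer expansion. They proved that stable kernels have finite trace, so that both the diagonal and the eigenvalues must be summable. In particular, $K_{nn}\propto n^{-\delta}$ implies instability if $\delta\le1$. They also discussed truncation of the Mercer expansion as a way to reduce the cost of estimation. In the other direction, $\sum_n\sqrt{K_{nn}}<\infty$ implies stability, and Khosravi and Smith [15] showed that this condition characterizes the Gaussian priors with stable realizations. Non-Gaussian priors are treated in [17].

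Nothing more can be deduced from the diagonal alone. If $\sum d_n<\infty=\sum\sqrt{d_n}$, the diagonal kernel with entries $d_n$ is stable and the rank-one kernel $\sqrt{d_md_n}$ is not. The eigenvalues alone exclude nothing more either, since any summable spectrum is that of a stable diagonal kernel. However, the two kernels just mentioned have very different spectra, and the unstable one is the easier to compress. This suggests putting the two viewpoints of [3] together: *which diagonals and which spectra can coexist in a stable kernel?*

Without the stability requirement this is the Schur–Horn problem, whose answer is majorization. See [13] for matrices, [2, 14] for trace-class operators and [6] for recent progress. Constructions by plane rotations or successive borderings are given in [9, 11], and sparse ones in [8]. To our knowledge, the problem has not been studied under a constraint on the $\ell_\infty\to\ell_1$ norm. Our contributions are as follows.

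First, we associate with the two sequences a series $\Phi$ that converges for every stable kernel. The resulting test becomes the trace test for diagonal kernels and the condition $\sum\sqrt{K_{nn}}<\infty$ for kernels of finite rank. Since stable kernels are the Gram matrices of unconditionally convergent series in Hilbert space, it also refines Orlicz's theorem [16] that the terms of such a series have square summable norms.

Second, we prove that the test is exact. Whenever $\Phi<\infty$, there is a stable kernel with the given diagonal and with truncation errors no larger than the given ones. If the eigenvalues eventually stay below the diagonal by a fixed factor, they can all be matched exactly. An example shows that this last assumption cannot simply be removed, although it is unnecessary in continuous time.

Third, we compute the resulting thresholds for polynomial and geometric spectra. They show that stability limits the speed of convergence of the Mercer expansion.

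Section 2 collects the known facts and the notation. Section 3 presents the new test, Section 4 the existence results and Section 5 the thresholds. Conclusions follow, and the proofs are in the Appendix.

## 2 Overview on stable kernels, diagonals and spectra

A kernel is a real, symmetric and positive semidefinite matrix indexed by $\mathbb N=\{1,2,\dots\}$. Its norm as an operator from $\ell_\infty$ into $\ell_1$, possibly infinite, is denoted by $\|K\|_{\infty,1}$. A finite-trace kernel has a Mercer expansion
$$K_{mn}=\sum_j\lambda_j\rho_j(m)\rho_j(n),$$
with $\rho_j$ orthonormal in $\ell_2$. The sequence $\lambda=(\lambda_j)$ lists the nonzero eigenvalues in nonincreasing order, with multiplicity, and is completed by zeros if the rank is finite.

**Theorem 1 (Known stability conditions [3, 7, 15]).** *A kernel is stable if and only if $\|K\|_{\infty,1}<\infty$, and in that case it has finite trace. Each of the conditions*
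$$\sum_n\sqrt{K_{nn}}<\infty,\qquad\qquad \sum_j\lambda_j\|\rho_j\|_1^2<\infty$$
*implies $\sum_{m,n}|K_{mn}|<\infty$, which in turn implies stability.* ∎

We therefore consider only finite-trace kernels. Those with finitely many nonzero diagonal entries are trivially stable. For the others, deleting null rows and columns and permuting the indices affects neither stability nor $\lambda$. So we assume that the entries $d_n=K_{nn}$ satisfy $d_1\ge d_2\ge\dots>0$. Let
$$D_n=d_1+\dots+d_n,\qquad \Lambda_r=\lambda_1+\dots+\lambda_r,\qquad D_0=\Lambda_0=0 .$$
A pair of nonincreasing sequences $d>0$, $\lambda\ge0$ is called *admissible* if
$$D_n\le\Lambda_n\ \text{ for all } n,\qquad \sum_nd_n=\sum_j\lambda_j=:T<\infty .$$
These are the pairs that occur as the diagonal and the spectrum of a finite-trace kernel [2, 14].

Two sets are attached to an admissible pair:

- $\mathcal K(d,\lambda)$ contains the kernels with diagonal $d$ and eigenvalues $\lambda$;
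- $\mathcal K_+(d,\lambda)$ contains the kernels with diagonal $d$ whose eigenvalues $\lambda_j(K)$ satisfy $\sum_{j>r}\lambda_j(K)\le\sum_{j>r}\lambda_j$ for all $r$.

The sum $\sum_{j>r}\lambda_j(K)$ is the trace of the error made by keeping $r$ terms of the Mercer expansion. Hence the second set, which includes the first, only asks that the kernel be at least as compressible as $\lambda$ prescribes.

## 3 An instability test based on the diagonal and the spectrum

Define the *rank profile* of an admissible pair by
$$r_n=\min\{r:\Lambda_r\ge D_n\}=\min\Big\{r:\ \sum_{j>r}\lambda_j\le\sum_{m>n}d_m\Big\}. \tag{1}$$
It is the number of eigenvectors that capture as much of the trace as an FIR model with $n$ coefficients. It is nondecreasing, and $1\le r_n\le n$. Our basic quantity is
$$\Phi(d,\lambda)=\sum_{m,n\ge1}\frac{\sqrt{d_md_n}}{\max(r_m,r_n)} . \tag{2}$$
The $2n-1$ terms whose larger index is $n$ are each at least $d_n/n$. Thus
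$$T\le\Phi(d,\lambda)\le\Big(\sum_n\sqrt{d_n}\Big)^2 . \tag{3}$$

**Theorem 2 (Diagonal and spectrum of a stable kernel).** *Every $K\in\mathcal K(d,\lambda)$ satisfies*
$$\Phi(d,\lambda)\le2\pi\,\|K\|_{\infty,1}.$$
*In particular, $K$ is unstable if $\Phi(d,\lambda)=\infty$. The constant $2\pi$ cannot be reduced.* ∎

If $K$ is diagonal, then $r_n=n$ and $\|K\|_{\infty,1}=T$, so $\Phi$ is comparable to the trace. If $K$ has rank one, then $r_n=1$ and the upper bound in (3) is attained. Between these extremes, faster decay of the eigenvalues makes the test more demanding. No information on the eigenvectors is needed, and upper bounds on the truncation errors suffice to prove instability.

The proof also gives an inequality that does not require any ordering.

**Proposition 3 (Summability of the diagonal).** *Let $K$ be stable, $0<p\le1$ and $q=1/(2-p)$. Then*
$$\sum_nK_{nn}^{\,q}\le\Big(\frac\pi2\|K\|_{\infty,1}\Big)^{1-q}\Big(\sum_j\lambda_j^{\,p}\Big)^{q}.$$ ∎

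For $p=1$ this is the trace identity. For $p<1$ the stability assumption is essential: a rank-one kernel can have any summable diagonal.

## 4 The necessary and sufficient condition for the existence of stable kernels

### 4.1 Prescribed truncation errors

The first converse of Theorem 2 holds for all admissible pairs.

**Theorem 4 (Stable kernels with prescribed truncation errors).** *For every admissible pair,*
$$\frac1{2\pi}\,\Phi(d,\lambda)\ \le\ \inf_{K\in\mathcal K_+(d,\lambda)}\|K\|_{\infty,1}\ \le\ 3\,\Phi(d,\lambda).$$
*So $\mathcal K_+(d,\lambda)$ contains a stable kernel if and only if $\Phi(d,\lambda)<\infty$. It contains an unstable kernel if and only if $\sum_n\sqrt{d_n}=\infty$.* ∎

Consequently, no instability test that uses only the diagonal and upper bounds on the truncation errors can be stronger than Theorem 2.

The construction explains the form of (2). Roughly speaking, instant $n$ is assigned at random to one of the first $r_n$ features. Two instants then share a feature with probability $1/\max(r_m,r_n)$.

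### 4.2 Prescribed eigenvalues

Matching every eigenvalue is harder, because $\lambda_j$ need not be a sum of diagonal entries and the eigenvectors may be forced to overlap. The following result is a Schur–Horn theorem for stable kernels.

**Theorem 5 (Stable kernels with prescribed diagonal and spectrum).** *Let $(d,\lambda)$ be admissible and assume the gap condition*
$$\limsup_{n\to\infty}\frac{\lambda_n}{d_n}<1. \tag{4}$$
*Then exactly one of the following cases occurs.*

1. *$\Phi(d,\lambda)=\infty$, and all the kernels in $\mathcal K(d,\lambda)$ are unstable.*
2. *$\Phi(d,\lambda)<\infty=\sum_n\sqrt{d_n}$, and $\mathcal K(d,\lambda)$ contains both stable and unstable kernels.*
3. *$\sum_n\sqrt{d_n}<\infty$, and all the kernels in $\mathcal K(d,\lambda)$ are stable.*

*Moreover, whenever $\Phi(d,\lambda)<\infty$, some kernel in $\mathcal K(d,\lambda)$ has a Mercer expansion with $\sum_j\lambda_j\|\rho_j\|_1^2<\infty$.* ∎

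The last statement complements the inclusions of [3, 4]. Absolute summability and the condition $\sum_j\lambda_j\|\rho_j\|_1^2<\infty$ are both strictly stronger than stability. Yet, under (4), the three classes realize exactly the same pairs $(d,\lambda)$.

Without (4), case 2 can fail in both directions. If $\lambda=d$, then every kernel in $\mathcal K(d,\lambda)$ satisfies $\sum_{m,n}K_{mn}^2=\sum_n d_n^2$. It is therefore diagonal and stable, even when $\sum\sqrt{d_n}=\infty$. The opposite failure is less evident.

**Proposition 6 (Role of the gap condition).** *There is an admissible pair, with $\lambda_n<d_n$ for all $n\ge2$ and $\Phi(d,\lambda)<\infty$, such that all the kernels in $\mathcal K(d,\lambda)$ are unstable.* ∎

### 4.3 Continuous time

Proposition 6 rests on the inequality $\sum_j\rho_j(n)^2\le1$, which has no counterpart in continuous time. There the classification needs no extra assumption.

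Let $d:[0,\infty)\to(0,\infty)$ be nonincreasing, and let $\lambda\ge0$ be a nonincreasing sequence with $\sum_j\lambda_j=\int_0^\infty d<\infty$. Let $\mathcal K_c(d,\lambda)$ contain the measurable kernels
$$K(s,t)=\sum_j\lambda_j\rho_j(s)\rho_j(t)$$
with $\rho_j$ orthonormal in $L_2$ and $K(t,t)=d(t)$ almost everywhere. Continuity is not required. Stability now means that the norm $\|K\|_{\infty,1}$ of the integral operator from $L_\infty$ into $L_1$ is finite [7]. Put
$$r(t)=\min\Big\{r\ge1:\Lambda_r\ge\int_0^td\Big\},\qquad \Phi_c=\int_0^\infty\!\!\int_0^\infty\frac{\sqrt{d(s)d(t)}}{\max(r(s),r(t))}\,\mathrm ds\,\mathrm dt .$$

**Theorem 7 (Continuous-time kernels).** *One has*
$$\frac1{2\pi}\,\Phi_c\le\inf_{K\in\mathcal K_c(d,\lambda)}\|K\|_{\infty,1}\le\Phi_c .$$
*So $\mathcal K_c(d,\lambda)$ contains a stable kernel if and only if $\Phi_c<\infty$. It contains an unstable kernel if and only if $\int_0^\infty\sqrt d=\infty$.* ∎

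## 5 Decay rates compatible with stability

We return to discrete time and write $x_n\asymp y_n$ when the ratio stays between two positive constants.

**Proposition 8 (Stability thresholds).** *For admissible pairs with the rates in the first column, the kernels in $\mathcal K(d,\lambda)$ are classified as follows.*

| Rates | All unstable | Both types occur | All stable |
|---|---|---|---|
| $d_n\asymp n^{-\delta}$, $\lambda_j\asymp j^{-\nu}$, $1<\delta<\nu$ | $\delta\le2-1/\nu$ | $2-1/\nu<\delta\le2$ | $\delta>2$ |
| $d_n\asymp n^{-2}\log^{-\gamma}(n+1)$, $\lambda_j\asymp\alpha^j$, $0<\alpha<1$ | $\gamma\le1$ | $1<\gamma\le2$ | $\gamma>2$ |

∎

All these kernels pass the trace test. For example, a kernel with $K_{nn}\asymp n^{-3/2}$ and $\lambda_j\asymp j^{-2}$ is unstable, whatever its eigenvectors are. So is any kernel with $K_{nn}\asymp n^{-2}$ and geometrically decaying eigenvalues.

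Admissible pairs exist for all the listed rates: take $\lambda_j\le d_j$ of the required order for $j\ge2$, and choose $\lambda_1$ to equate the traces. The first row then shows that, for $p<1$, the exponent $q$ in Proposition 3 cannot be lowered.

These results also bear on the truncated Mercer expansions considered in [3]. By (7), (8) below and the Cauchy–Schwarz inequality, every stable kernel satisfies
$$r_n\ge\frac{2}{\pi\|K\|_{\infty,1}}\Big(\sum_{m\le n}\sqrt{d_m}\Big)^2 .$$
Suppose that $K_{nn}\asymp n^{-\delta}$ with $1<\delta<2$. Then at least a constant times $n^{2-\delta}$ eigenvectors are needed to match, in trace, an FIR truncation of length $n$. Letting $\nu$ increase to $1/(2-\delta)$ in Proposition 8 shows that this exponent is optimal.

## 6 Conclusions

Stability constrains the diagonal and the spectrum of a kernel jointly, beyond the finiteness of their common sum. The constraint is the convergence of the series (2). It is exact for prescribed truncation errors, for prescribed spectra in continuous time, and for prescribed spectra in discrete time under the gap condition. For kernel design, it quantifies the trade-off between slowly decaying prior variances and accurate low-rank approximation.

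The case left open is that of exactly prescribed discrete-time spectra violating (4). Theorem 2 still applies there, but Proposition 6 shows that further obstructions exist.

## 7 Appendix

Given a finite-trace kernel, $F$ denotes the matrix with entries $F_{nj}=\sqrt{\lambda_j}\rho_j(n)$, with null columns for null eigenvalues. Thus $K=FF^\top$ and $F^\top F=\operatorname{diag}(\lambda)$. We use three classical results.

- **Hardy's inequality** [12]. If $b_j\ge0$, then $\sum_r\big(\frac1r\sum_{j\le r}b_j\big)^2\le4\sum_jb_j^2$.
- **Horn's theorem** [13]. Let $x,\mu\in\mathbb R^m$ have equal sums. Suppose that, for each $n$, the sum of the $n$ largest entries of $\mu$ is at least that of the $n$ largest entries of $x$. Then some real symmetric matrix has diagonal $x$ and eigenvalues $\mu$.
- **Lyapunov's theorem** [20, Theorem 5.5]. The range of a finite nonatomic $\mathbb R^k$-valued measure is convex. In particular, any measurable set can be divided into any finite number of parts of equal vector measure.

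Define $A_r=\sum_{n:\,r_n\le r}\sqrt{d_n}$. Since $1/k=\sum_{r\ge k}1/(r(r+1))$, we have
$$\Phi(d,\lambda)=\sum_{r\ge1}\frac{A_r^2}{r(r+1)} . \tag{5}$$

### 7.1 Proof of Theorem 2

We may assume that $K$ is stable. The Gaussian averaging in the next lemma is the standard argument behind the little Grothendieck theorem, see [19].

**Lemma 9.** *For every finitely supported $w\ge0$,*
$$\sum_n\Big(\sum_jw_j^2F_{nj}^2\Big)^{1/2}\le\Big(\frac\pi2\|K\|_{\infty,1}\Big)^{1/2}\|w\|_2 . \tag{6}$$
*Moreover, the numbers $b_j=\sum_nF_{nj}^2/\sqrt{d_n}$ satisfy*
$$\sum_jb_j^2\le\frac\pi2\|K\|_{\infty,1}. \tag{7}$$

*Proof.* If $u$ is finitely supported and $\|u\|_\infty\le1$, then $\|F^\top u\|_2^2=u^\top Ku\le\|K\|_{\infty,1}$. By duality, $\|Fx\|_1\le\|K\|_{\infty,1}^{1/2}\|x\|_2$ for finitely supported $x$.

Take $x_j=w_j\xi_j$, with $\xi_j$ independent standard Gaussian variables. Then $(Fx)_n$ is Gaussian with variance $\sum_jw_j^2F_{nj}^2$, and $\mathbb E\|x\|_2\le\|w\|_2$. Taking expectations gives (6).

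Since $\sum_jF_{nj}^2=d_n$, the Cauchy–Schwarz inequality yields
$$\frac1{\sqrt{d_n}}\sum_jw_jF_{nj}^2\le\Big(\sum_jw_j^2F_{nj}^2\Big)^{1/2}.$$
So $\sum_jw_jb_j$ is at most the left side of (6). Maximizing over $\|w\|_2\le1$ proves (7). □

**The inequality.** We claim that
$$A_r\le b_1+\dots+b_r . \tag{8}$$
Fix $r$ and any $N$ with $r_N\le r$, and set $x_n=\sum_{j\le r}F_{nj}^2$. Then $0\le x_n\le d_n$ and $\sum_nx_n=\Lambda_r\ge D_N$. As $d$ is nonincreasing,
$$\sum_{j\le r}b_j-\sum_{n\le N}\sqrt{d_n}=\sum_{n>N}\frac{x_n}{\sqrt{d_n}}-\sum_{n\le N}\frac{d_n-x_n}{\sqrt{d_n}}\ge\frac{\Lambda_r-D_N}{\sqrt{d_N}}\ge0 .$$
Taking the supremum over such $N$ proves (8). Now (5), Hardy's inequality and (7) give
$$\Phi(d,\lambda)\le4\sum_jb_j^2\le2\pi\|K\|_{\infty,1}.$$

**Optimality of the constant.** Let $v$ be uniformly distributed on the unit sphere of $\mathbb R^q$, and let $c_q=\mathbb E|\langle v,x\rangle|$ for a unit vector $x$. If $\xi$ is standard Gaussian in $\mathbb R^q$, then $c_q=\sqrt{2/\pi}/\mathbb E\|\xi\|_2$. Hence $qc_q^2\to2/\pi$.

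Fix $\eta>0$. The law of large numbers, applied on a finite net of the sphere, provides unit vectors $v_1,\dots,v_N$ such that
$$\frac1N\sum_i|\langle v_i,x\rangle|\le(1+\eta)c_q\quad\text{for all unit vectors }x .$$
The matrix $G=N^{-2}[\langle v_i,v_k\rangle]$ has diagonal entries $N^{-2}$ and rank at most $q$, and it satisfies $\|G\|_{\infty,1}\le(1+\eta)^2c_q^2$.

Let $K$ be block diagonal with blocks $G,G/2,\dots,G/L$, followed by a positive diagonal tail small enough to preserve the ordering and to ensure
$$\|K\|_{\infty,1}\le(1+\eta)^2c_q^2(2+\log L).$$
The first $l$ blocks have total rank at most $ql$, so $r_n\le ql$ on block $l$. The sum of $\sqrt{d_n}$ over that block is $l^{-1/2}$. Therefore, as $L\to\infty$,
$$\Phi\ge\frac1q\sum_{l,l'\le L}\frac1{\sqrt{ll'}\,\max(l,l')}=\frac{4+o(1)}q\log L .$$
Any valid constant is thus at least $4/((1+\eta)^2qc_q^2)$. Letting $\eta\to0$ and $q\to\infty$ gives $2\pi$. □

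### 7.2 Proof of Proposition 3

The case $p=1$ is the trace identity, so let $p<1$. Then $0<2-2q<1$. Jensen's inequality with the weights $\rho_j(n)^2$ gives
$$\sum_nd_n^q=\sum_{j:\lambda_j>0}\lambda_j\sum_n\rho_j(n)^2\big(d_n^{-1/2}\big)^{2-2q}\le\sum_j\lambda_j^{2q-1}b_j^{2-2q}.$$
Since $(2q-1)/q=p$, Hölder's inequality bounds the last sum by $(\sum_j\lambda_j^p)^q(\sum_jb_j^2)^{1-q}$. The result follows from (7). □

### 7.3 Proof of Theorem 4

The rank profile of a kernel in $\mathcal K_+(d,\lambda)$ is at most that of $(d,\lambda)$. So the lower bound follows from Theorem 2.

For the upper bound assume $\Phi<\infty$, and let $q_n=\min\{r:\Lambda_r>D_{n-1}\}$. These integers are finite and nondecreasing, and $q_n\ge r_{n-1}$ for $n\ge2$. Draw independent labels $J_n$, uniform on $\{1,\dots,q_n\}$, and define
$$K_{mn}=\begin{cases}\sqrt{d_md_n}&\text{if }J_m=J_n,\\0&\text{otherwise.}\end{cases}$$
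This is a kernel with diagonal $d$. It is a direct sum of rank-one blocks, and its nonzero eigenvalues are the nonzero sums $\sum_{n:J_n=j}d_n$.

Every $n$ with $D_{n-1}<\Lambda_r$ has $J_n\le r$, and the corresponding $d_n$ add up to at least $\Lambda_r$. So the $r$ largest eigenvalues of $K$ add up to at least $\Lambda_r$. Hence $K\in\mathcal K_+(d,\lambda)$ for every outcome.

For $m<n$, the probability that $J_m=J_n$ is $1/q_n$. Using $d_n\le d_{n-1}$, $q_n\ge r_{n-1}$ and (3), we obtain
$$\mathbb E\sum_{m,n}K_{mn}=T+2\sum_{m<n}\frac{\sqrt{d_md_n}}{q_n}\le T+2\sum_{m\le n}\frac{\sqrt{d_md_n}}{r_n}\le\Phi+2T\le3\Phi .$$
Thus $\|K\|_{\infty,1}\le3\Phi$ for some outcome.

Finally, the rank-one kernel $\sqrt{d_md_n}$ belongs to $\mathcal K_+(d,\lambda)$ and is unstable if $\sum\sqrt{d_n}=\infty$. If that sum is finite, Theorem 1 shows that all kernels with diagonal $d$ are stable. □

### 7.4 Proof of Theorem 5

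By (3), the three conditions are mutually exclusive and exhaustive. The conclusions of cases 1 and 3 follow from Theorems 2 and 1. It remains to build a kernel with $\sum_j\lambda_j\|\rho_j\|_1^2<\infty$ when $\Phi<\infty$, and an unstable kernel when $\sum\sqrt{d_n}=\infty$.

We say that an $m\times m$ matrix $F$ *realizes* $\mu\in[0,\infty)^m$ if $F^\top F=\operatorname{diag}(\mu)$ and $FF^\top$ has diagonal $(d_1,\dots,d_m)$. The next lemma is the familiar two-dimensional step of Schur–Horn constructions [9, 11]. The new point will be the choice of the column to which it is applied.

**Lemma 10.** *Let $\mu\in[0,\infty)^m$ and $j<m$, and suppose that $a=\mu_j$ and $t=\mu_m$ satisfy $t<d_m<a$. Form $\mu'$ by deleting the last entry of $\mu$ and replacing $a$ with $a'=a-(d_m-t)$. Put*
$$\sigma^2=\frac{t\,(a-a')}{a'\,(a-t)},\qquad\sigma\ge0 .$$
*If a matrix with columns $f_1,\dots,f_{m-1}$ realizes $\mu'$, then $\mu$ is realized by the columns*
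$$\tilde f_j=\begin{pmatrix}\sqrt{1-\sigma^2}\,f_j\\ y\end{pmatrix},\qquad \tilde f_m=\begin{pmatrix}-\sigma f_j\\ z\end{pmatrix},\qquad \tilde f_i=\begin{pmatrix}f_i\\0\end{pmatrix}\ \ (i\ne j,m),$$
*for suitable $y,z\ge0$ with $y^2+z^2=d_m$ and $y^2\ge d_m-t$.*

*Proof.* Let $\omega=(d_m-t)/(a-t)\in(0,1)$, $y^2=a\omega$ and $z^2=t(1-\omega)$. Then $y^2+z^2=d_m$ and $y^2\ge d_m-t$. Also $a'=a(1-\omega)+t\omega$ and $\sigma^2a'=t\omega$, so $(1-\sigma^2)a'=a(1-\omega)$.

Since $\|f_j\|_2^2=a'$, these identities give $\|\tilde f_j\|_2^2=a$, $\|\tilde f_m\|_2^2=t$ and $\langle\tilde f_j,\tilde f_m\rangle=0$. The other orthogonality relations are inherited, and the norms of the first $m-1$ rows are unchanged. □

**1. A reduction.** Choose $\theta\in(0,1)$ and $k_0\ge1$ such that $\lambda_j\le\theta d_j$ for $j>k_0$. Put
$$s_n=\Lambda_n-D_n=\sum_{j>n}(d_j-\lambda_j).$$
From $n=k_0$ onwards, $s_n$ is positive and decreases to zero. Let $n_*\ge0$ be the last index with $s_{n_*}=0$.

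If $n_*>0$, Horn's theorem gives a finite block with the first $n_*$ diagonal entries and eigenvalues. The remaining terms form an admissible pair satisfying (4). Its rank profile is $r_{n+n_*}-n_*\ge r_{n+n_*}/(n_*+1)$, so its series (2) is finite if $\Phi$ is. Taking the direct sum with a finite block preserves both properties that we have to obtain. We may therefore assume that $s_n>0$ for all $n\ge1$.

Fix an integer $C\ge10/(1-\theta)$. Then fix $n_0$ so large that
$$n_0\ge Ck_0,\qquad 4d_{n_0}\le d_1,\qquad s_{n_0}\le s_n\ \ (1\le n\le n_0). \tag{9}$$

**2. The intermediate spectra.** Let $M>n_0$. We construct vectors $\mu^{(m)}\in\mathbb R^m$, for $m=M,M-1,\dots,n_0$, such that
$$0\le\mu^{(m)}_j\le\lambda_j,\qquad\sum_{j\le m}\mu^{(m)}_j=D_m . \tag{10}$$
Start from $\mu^{(M)}=(\lambda_1-s_M,\lambda_2,\dots,\lambda_M)$. Its first entry is at least $\lambda_1-s_1=d_1$, so (10) holds.

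**Lemma 11.** *If $m>n_0$ and (10) holds, at least $h_m:=r_{\lceil m/C\rceil}$ indices $j<m$ satisfy $\mu_j^{(m)}\ge4d_m$.*

*Proof.* Let $k=\lceil m/C\rceil$. Then $k_0\le k\le2m/C\le(1-\theta)m/5$, so $k<m$ and $(1-\theta)(m-k)\ge4k$.

Let $R$ be the number of indices $j\le k$ with $\mu^{(m)}_j\ge4d_m$. We bound separately these entries, the other entries with $j\le k$, and those with $j>k$. This gives
$$D_m\le\Lambda_R+4kd_m+\theta(D_m-D_k).$$
Since $D_m-D_k\ge(m-k)d_m$, it follows that $\Lambda_R\ge D_k$, that is, $R\ge r_k$. □

At step $m$, choose one of these indices and call it the *parent* $P(m)$ of $m$. We require it to differ from the parents already assigned to the indices $n$ with $m<n<m+h_m$. At most $h_m-1$ indices are excluded, so this is possible. Thus
$$P(m)=P(n),\ \ m<n\quad\Longrightarrow\quad n\ge m+h_m . \tag{11}$$
Set
$$a_m=\mu^{(m)}_{P(m)}\ge4d_m,\qquad t_m=\mu^{(m)}_m\le\theta d_m,\qquad a_m'=a_m-(d_m-t_m)\ge3d_m .$$
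Obtain $\mu^{(m-1)}$ from $\mu^{(m)}$ as in Lemma 10, with $j=P(m)$, and let $\sigma_m$ be the corresponding coefficient. Property (10) is preserved.

At the end, (10) shows that the total amount removed from $\lambda_1,\dots,\lambda_{n_0}$ is $s_{n_0}$. By (9),
$$\sum_{j\le n}\mu^{(n_0)}_j\ge\Lambda_n-s_{n_0}\ge D_n\qquad(1\le n\le n_0).$$
Horn's theorem gives an orthogonal $U$ such that $U\operatorname{diag}(\mu^{(n_0)})^{1/2}$ realizes $\mu^{(n_0)}$. Applying Lemma 10 for $m=n_0+1,\dots,M$ produces a matrix $F^{(M)}$ that realizes $\mu^{(M)}$.

**3. The load on each parent.** Let $B_j=\sum_{m:P(m)=j}\sqrt{d_m}$ and $g_i=r_{\lceil i/(2C)\rceil}$. Consider two consecutive children $m<n$ of the same parent. Each of the $h_m$ indices $i$ with $m<i\le m+h_m$ satisfies $i\le n$, by (11). It also satisfies $i\le2m$, so that $g_i\le h_m$. Hence
$$\sqrt{d_n}\le\frac1{h_m}\sum_{m<i\le m+h_m}\sqrt{d_i}\le\sum_{m<i\le n}\frac{\sqrt{d_i}}{g_i}.$$
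Adding these inequalities, the sum of $\sqrt{d_n}$ over all the siblings $n>m$ of a given $m$ is at most $\sum_{i>m}\sqrt{d_i}/g_i$. Therefore
$$\sum_jB_j^2\le T+2\sum_{m<i}\frac{\sqrt{d_md_i}}{g_i}\le T+4C^2\Phi . \tag{12}$$
In the last step we used $d_i\le d_{\lceil i/(2C)\rceil}$ and the fact that $i\mapsto\lceil i/(2C)\rceil$ takes each value $2C$ times.

**4. What a parent passes to its children.** Let $m_1<\dots<m_l$ be the children of $j$. Entry $j$ of the intermediate spectra changes only at these steps, so $a_{m_i}=a'_{m_{i+1}}$. Since $t_m\le d_m\le a_m/4$, we have
$$\sigma_m^2\le\frac43\,d_m\Big(\frac1{a'_m}-\frac1{a_m}\Big).$$
After bounding $d_m$ by $d_{m_1}$ the sum telescopes, and we get
$$\sum_{m:P(m)=j}\sigma_m^2\le\frac43\,\frac{d_{m_1}}{a'_{m_1}}\le\frac49 . \tag{13}$$

**5. The $\ell_1$ norms of the columns.** Let $X_j$ be the $\ell_1$ norm of column $j$ when it first appears, and let $Y_j=X_j+B_j$, for $j\le M$. By Lemma 10, the $\ell_1$ norm of column $j$ never exceeds $Y_j$, and
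$$X_m\le\sigma_mY_{P(m)}+\sqrt{d_m}\qquad(m>n_0).$$
The initial columns lie in $\mathbb R^{n_0}$, so $\sum_{j\le n_0}X_j^2\le n_0T$. From (13) and the triangle inequality,
$$\|Y\|_2\le\sqrt{n_0T}+\tfrac23\|Y\|_2+\sqrt T+\|B\|_2 .$$
Together with (12), this shows that the columns $f^{(M)}_j$ of $F^{(M)}$ satisfy
$$\sum_j\|f^{(M)}_j\|_1^2\le9\Big(\sqrt{n_0T}+\sqrt T+\sqrt{T+4C^2\Phi}\Big)^2 . \tag{14}$$
The right side does not depend on $M$.

**6. Passage to the limit.** Extend $F^{(M)}$ by zeros. Its squared row norms are at most $d_n$, and its squared column norms are at most $\lambda_j$. So the squares of the entries outside the leading $N\times N$ block add up to at most $\sum_{n>N}(d_n+\lambda_n)$, uniformly in $M$. A subsequence therefore converges in Hilbert–Schmidt norm to a matrix $F$.

The limit satisfies $F^\top F=\operatorname{diag}(\lambda)$, and $K=FF^\top$ has diagonal $d$. Hence $K\in\mathcal K(d,\lambda)$, and the nonzero columns of $F$ are $\sqrt{\lambda_j}\rho_j$ for orthonormal eigenvectors $\rho_j$. If $\Phi<\infty$, then (14) and Fatou's lemma give $\sum_j\lambda_j\|\rho_j\|_1^2<\infty$. By Theorem 1, $K$ is stable.

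**7. An unstable kernel.** Repeat the construction with $P(m)=1$ for all $m$, dropping requirement (11). Then $\mu^{(m)}=(\lambda_1-s_m,\lambda_2,\dots,\lambda_m)$, and (9) gives $a_m\ge d_1\ge4d_m$. So the construction of $F^{(M)}$, the bound (13) and the compactness argument remain valid.

For $m>n_0$, entry $m$ of the first column is created with square at least $(1-\theta)d_m$. Later steps multiply this square by factors $1-\sigma_n^2$, whose product is at least $5/9$ by (13). The limit kernel thus satisfies
$$\lambda_1\rho_1(m)^2\ge\tfrac59(1-\theta)d_m\qquad(m>n_0).$$
If $\sum\sqrt{d_m}=\infty$, the bounded input $\rho_1$ has output $\lambda_1\rho_1\notin\ell_1$, and the kernel is unstable. □

### 7.5 Proof of Proposition 6

Divide $\mathbb N$ into consecutive blocks $I_k$ of sizes $n_k=2^{8^k}$, $k\ge1$, so that $n_{k+1}=n_k^8$. For $n\in I_k$ put
$$d_n=n_k^{-5/4},\qquad\lambda_n=(1-n_k^{-1/2})\,d_n ,$$
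except that $\lambda_1$ is chosen to make the two sums equal. Both sequences are nonincreasing and summable. For $n\in I_k$,
$$0<\Lambda_n-D_n\le\sum_{l\ge k}n_l^{-3/4}\le2\sqrt{n_k}\,d_n . \tag{15}$$
In particular, the pair is admissible.

*The series $\Phi$ converges.* Let $E$ consist of the first $8\sqrt{n_k}$ indices of each block. Then $\sum_{n\in E}\sqrt{d_n}=8\sum_kn_k^{-1/8}<\infty$.

Let $n\notin E$ be the $i$-th index of $I_k$, and put $r=n-\lfloor i/2\rfloor\in I_k$. Then $D_n-D_r\ge4\sqrt{n_k}\,d_n$, so (15) gives $\Lambda_r<D_n$. Hence $r_n>r\ge n/2$. Consequently, for every $r$,
$$A_r\le\sum_{n\in E}\sqrt{d_n}+\sum_{n\le2r}\sqrt{d_n}\le\sum_{n\in E}\sqrt{d_n}+2\sum_{n\le r}\sqrt{d_n}.$$
By (5) and Hardy's inequality, $\Phi<\infty$.

*No kernel is stable.* Suppose that $K\in\mathcal K(d,\lambda)$ is stable. For $k\ge2$ let $r=n_1+\dots+n_{k-1}\le2n_k^{1/8}$. Bessel's inequality gives $\sum_{j>r}F_{nj}^2\le\lambda_{r+1}$. Hence, for $n\in I_k$,
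$$\sum_{j\le r}F_{nj}^2\ge d_n-\lambda_{r+1}=n_k^{-7/4}.$$
Apply (6) with $w$ the indicator of $\{1,\dots,r\}$, keep only the terms $n\in I_k$, and square. We obtain $n_k^{1/4}\le\pi\|K\|_{\infty,1}\,n_k^{1/8}$, which is false for large $k$. □

### 7.6 Proof of Theorem 7

The proofs of (5), (7) and (8) carry over with sums in $n$ replaced by integrals in $t$, and with bounded, compactly supported test inputs $u$. This gives the lower bound.

For the upper bound assume $\Phi_c<\infty$. The numbers $q(\lambda_q-\lambda_{q+1})$ are nonnegative. Their partial sums are $\Lambda_q-q\lambda_{q+1}$, which tend to $\int_0^\infty d$. So the half-line can be divided into consecutive intervals $I_q$, possibly empty or unbounded, with
$$\int_{I_q}d=q(\lambda_q-\lambda_{q+1}).$$
On $I_q$ we have $r(t)\le q$. In particular, $\beta_q=\int_{I_q}\sqrt d$ satisfies $\beta_q^2\le q\Phi_c<\infty$.

By Lyapunov's theorem, divide $I_q$ into sets $I_{q,1},\dots,I_{q,q}$, each carrying the fraction $1/q$ of both $\int_{I_q}d$ and $\int_{I_q}\sqrt d$. The sets $E_j=\bigcup_{q\ge j}I_{q,j}$ partition the half-line, and
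$$\int_{E_j}d=\sum_{q\ge j}(\lambda_q-\lambda_{q+1})=\lambda_j .$$
With $f_j=\sqrt d\,\mathbf 1_{E_j}$, the kernel $K(s,t)=\sum_jf_j(s)f_j(t)$ belongs to $\mathcal K_c(d,\lambda)$. Moreover,
$$\|K\|_{\infty,1}\le\sum_j\Big(\sum_{q\ge j}\frac{\beta_q}q\Big)^2=\sum_{q,q'}\frac{\beta_q\beta_{q'}}{\max(q,q')}\le\Phi_c .$$

If $\int\sqrt d<\infty$, all the kernels in $\mathcal K_c(d,\lambda)$ are stable, because $|K(s,t)|\le\sqrt{d(s)d(t)}$. Otherwise, choose $E_1=[\tau,\infty)$ with $\int_{E_1}d=\lambda_1$, and divide $[0,\tau)$ into intervals $E_j$ with $\int_{E_j}d=\lambda_j$ for $j\ge2$. The kernel built from these sets as above maps $\mathbf 1_{[\tau,\tau+1]}$ to a positive multiple of $f_1\notin L_1$, so it is unstable. □

### 7.7 Proof of Proposition 8

In both rows $\lambda_n/d_n\to0$, so Theorem 5 applies. The last column is the condition $\sum\sqrt{d_n}<\infty$. By symmetry, $\Phi$ is finite exactly when $\sum_nz_n<\infty$, where
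$$z_n=\frac{\sqrt{d_n}}{r_n}\sum_{m\le n}\sqrt{d_m}.$$

In the first row, (1) gives $r_n\asymp n^{(\delta-1)/(\nu-1)}$. For $\delta<2$ we obtain $z_n\asymp n^{-(\delta-1)\nu/(\nu-1)}$, which is summable exactly when $\delta>2-1/\nu$. For $\delta=2$ we obtain $z_n\asymp n^{-\nu/(\nu-1)}\log(n+1)$, which is summable.

In the second row, $r_n\asymp\log(n+1)$. For $\gamma<2$ we obtain $z_n\asymp n^{-1}\log^{-\gamma}(n+1)$, which is summable exactly when $\gamma>1$. For $\gamma=2$, the term $z_n$ has order $\log\log n/(n\log^2n)$ for large $n$, and is again summable. □
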